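# On the eigenvalues that escape the disk in the cascade model of food webs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascade model, the interaction matrix of $N$ species has one mean and variance below the diagonal and another above it. When means and standard deviations are both of order $N^{-1/2}$, the spectrum of the random part fills a disk, and the deterministic part has of order $\sqrt N$ eigenvalues outside that disk. We ask how many eigenvalues of the sum lie outside. For independent entries (diagonal included) with a bounded density and a finite fourth moment, we prove that the number is asymptotic to an explicit multiple of $\sqrt N\log N$. The spectrum is described by a disk with two horns, attached through regions of size $N^{-1/6}\times N^{-1/3}$ whose rescaled density has no free parameters. We also find the stability threshold. The main tool applies to such entries with any comparable variances and any means: in expectation, $\log|\det|^2$ differs from the logarithm of the determinant's second moment by $O(\log N)$.

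## I. Introduction

Interactions in large ecosystems combine a systematic component, which reflects who eats whom, with variability that is usually modeled as random. Since the work of May [1], the eigenvalues of the interaction matrix have been used to relate this structure to stability. The simplest hierarchical example is the cascade model [2], in which species are ranked and each feeds only on those of lower rank.

The two components of this model are understood separately. Allesina et al. [3] computed the eigenvalues of the deterministic part and combined them with those of the random part in an approximate stability criterion. Aljadeff, Renfrew, Vegué and Sharpee [4] derived the radius of the disk that supports the random part, and left the spectrum of the sum open. Related limit laws are known in free probability [5,6], and Ref. [7] treats means of order $1/N$. In the scaling of Ref. [4], the deterministic part has norm of order $\sqrt N$ and of order $\sqrt N$ eigenvalues outside the disk. Theorems for finitely many outliers [8,9] therefore do not apply.

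Here we ask how the outliers join the disk, and how many eigenvalues end up outside it. The finite rank theory suggests one outlier for each outlying eigenvalue of the mean. This is correct to leading order at a fixed distance from the disk, but it underestimates the total by a factor $\frac16\log N$.

The matrix is $J=A+X$, where

$$
A_{ij}=\frac{\mu_a\Theta(i-j)-\mu_b\Theta(j-i)}{\sqrt N},\qquad X_{ij}=\frac{g_{ij}\xi_{ij}}{\sqrt N},\qquad g_{ij}=g_a\Theta(i-j)+g_b\Theta(j-i).\tag{1}
$$

The parameters $\mu_a,\mu_b,g_a,g_b$ are fixed and positive, and $\Theta$ is the Heaviside function. **Throughout, the $\xi_{ij}$ are independent copies of a real variable with mean 0, variance 1, finite fourth moment and bounded density, and $\Theta(0)=1/2$.** Reference [4] does not assume a density and sets the diagonal to zero. Our proofs use both of these changes. We write

$$
\mu=\mu_a+\mu_b,\qquad h=\frac{\mu}{2\sqrt N},\qquad r^2=\frac{g_a^2-g_b^2}{2\log(g_a/g_b)},
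$$

with $r=g_a$ if $g_a=g_b$. This $r$ is the radius found in Ref. [4].

Our first result concerns a general gain and a general mean.

**Result 1.** *Let the gains be arbitrary with $0<g_-\le g_{ij}\le g_+$. For every $N\ge2$ and every deterministic complex matrix $B$,*

$$
\mathbb E\,\Big|\log|\det(B+X)|^2-\log\mathbb E|\det(B+X)|^2\Big|\le C\log N,\tag{2}
$$

*where $C$ depends only on $g_+/g_-$ and the law of $\xi$.*

The order $\log N$ is optimal. The use of the second moment to identify a limiting spectrum appears in Fyodorov and Khoruzhenko [10], and Han and Song [11] develop it for centered matrices with much more general variances. A limit law needs accuracy $o(N)$, whereas our count needs $o(\log^2N)$. Local laws give accuracy $N^\epsilon$ with very high probability, for centered matrices [12] or for means of bounded norm [13], when all moments are finite. Equation (2) is a bound in expectation only, but it places no condition on the mean.

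The remaining results concern Eq. (1). For real $y$, let $s(y)$ be the positive solution of

$$
y^2+(s+h)^2=r^2(1+h/s).\tag{3}
$$

Let $\nu$ be the measure on the region $\Omega=\{x+iy:|x|<s(y)\}$ with density

$$
\varrho(y)=\frac1{2\pi r^2}\,\frac{2w+h/(s+h)}{1+w},\qquad w=\frac{2s^2(s+h)}{r^2h}.\tag{4}
$$

The region $\Omega$ is a slightly deformed disk with two horns along the imaginary axis. Denote the eigenvalues of $J$ by $\lambda_1,\dots,\lambda_N$, and fix $R_0>r$.

**Result 2.** *For large $N$ and every $C^2$ function $f$ supported in $|\lambda|\le R_0$, possibly depending on $N$,*

$$
\mathbb E\,\Big|\sum_if(\lambda_i)-N\int f\,d\nu\Big|\le C\log N\int|\nabla^2f|\,dx\,dy.\tag{5}
$$

Here and below $C$ may depend on $R_0$, the four parameters and the law of $\xi$. At fixed $h$, the measure $\nu$ is the known Brown measure of a circular element plus an imaginary Cauchy variable [14]. The content of Eq. (5) is that it describes $J$ with $h\sim N^{-1/2}$, accurately enough to detect its departure from the disk.

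Let $n(R)$ be the number of eigenvalues of $J$ with modulus greater than $R$. To leading order, the corresponding number for $A$ is $n_A(R)=\mu\sqrt N/(\pi R)$.

**Result 3.** *Uniformly for $r\le R\le R_0$, with $\log_+=\max(\log,0)$,*

$$
\mathbb E\,\Big|n(R)-n_A(R)\log_+\frac{N^{-1/3}}{R-r+N^{-1/2}}\Big|\le C\sqrt{N\log N}.\tag{6}
$$

*In particular,*

$$
\frac{n(r)}{\sqrt N\log N}\longrightarrow\frac{\mu_a+\mu_b}{6\pi r}\quad\text{in }L^1.\tag{7}
$$

*If instead $N^{1/3}(R-r)\to\infty$ with $R\le R_0$, then $n(R)/n_A(R)\to1$ in $L^1$.*

The random part alone has $O(\sqrt{N\log N})$ eigenvalues outside the disk on average, so neither part accounts for Eq. (7).

To describe where a horn meets the disk, put $\ell=(r^2h)^{1/3}$, which is of order $N^{-1/6}$. Let $\sigma(v)$ be the positive root of $\sigma^3+v\sigma=1$.

**Result 4.** *For every fixed, compactly supported $C^2$ function $f$, in $L^1$,*

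$$
\frac1{n_A(r)}\sum_if\Big(\frac{\operatorname{Re}\lambda_i}{\ell},\frac{2r(\operatorname{Im}\lambda_i-r)}{\ell^2}\Big)\longrightarrow\frac12\iint_{|u|<\sigma(v)}f(u,v)\,\frac{\sigma(v)^3}{1+2\sigma(v)^3}\,du\,dv.\tag{8}
$$

Finally, we locate the rightmost eigenvalue.

**Result 5.** *Fix $R>r$. With probability tending to 1, every eigenvalue of $J$ with modulus at least $R$ is within $N^{-1/5}$ of an eigenvalue of $A$. With $\alpha=\log(\mu_a/\mu_b)$, up to an error tending to 0 in probability,*

$$
\max_i\operatorname{Re}\lambda_i=\begin{cases}r,&\mu_a\le\mu_b,\\ \mu\alpha\sqrt N/(\alpha^2+\pi^2),&\mu_a>\mu_b.\end{cases}\tag{9}
$$

Section II proves Result 1, and Section III evaluates the second moment for circulant gains. Section IV reduces the cascade to that case and proves Results 2–4. Section V proves Result 5.

## II. Derivation of the determinant bound

Let $G_{ij}=\mathbb E|X_{ij}|^2$ and $P(B)=\mathbb E|\det(B+X)|^2$. We write $M_{I,I'}$ for a submatrix and $\|\cdot\|$ for the Frobenius norm of any array. Distinct monomials in the expansion of the determinant are orthogonal, so

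$$
P(B)=\sum_{|I|=|I'|}\operatorname{per}(G_{I,I'})\,|\det B_{I^c,I'^c}|^2.\tag{10}
$$

Thus $P$ is the same for all independent centered entries, real or complex, with given variances. We will also use the Cauchy–Binet identity

$$
\sum_{|I|=|I'|}\Big(\prod_{i\in I}d_i\Big)|\det B_{I^c,I'^c}|^2=\det(BB^*+\operatorname{diag}d).\tag{11}
$$

### A. Constant gain

For $n\times n$ matrices with all variances equal to 1, Eqs. (10) and (11) give

$$
P_0(Y)=\int_0^\infty e^{-t}D\,dt,\qquad D=\det(Y^*Y+t).
$$

Let $H=(Y^*Y+t)^{-1}$ and $\tilde H=(YY^*+t)^{-1}$. The holomorphic and antiholomorphic derivatives in directions $E$ and $F$ are

$$
\partial_ED=D\operatorname{Tr}(HY^*E),
$$

$$
\partial_E\bar\partial_FD=D\Big[\operatorname{Tr}(HY^*E)\,\overline{\operatorname{Tr}(HY^*F)}+t\operatorname{Tr}(HF^*\tilde HE)\Big].
$$

Since $\|HY^*\|^2+t\|H\|\|\tilde H\|=\operatorname{Tr}H$, the arrays of first and mixed second derivatives satisfy $\|\partial D\|\le D(\operatorname{Tr}H)^{1/2}$ and $\|\partial\bar\partial D\|\le D\operatorname{Tr}H$.

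Now $D\operatorname{Tr}H=dD/dt$, so integration by parts gives $\int e^{-t}D\operatorname{Tr}H\,dt\le P_0$. Using the Cauchy–Schwarz inequality for the first derivative, we obtain, for every $Y$ and $n$,

$$
\|\partial P_0\|\le P_0,\qquad\|\partial\bar\partial P_0\|\le P_0.\tag{12}
$$

### B. General gain

Rescale so that the variances lie between 1 and $(g_+/g_-)^2$. We reveal the rows of $B+X$ one at a time, as in Girko's method of perpendiculars (see Ref. [15]). We follow the conditional second moment of the determinant, and choose the order of the rows adaptively.

Suppose $n$ rows remain hidden and the revealed rows are linearly independent. Let the columns of the $N\times n$ matrix $V$ be an orthonormal basis of their kernel. Up to a factor determined by the revealed rows, the conditional second moment is

$$
\mathcal P(Y)=\mathbb E\,|\det[(Y+X_{\rm hid})V]|^2,
$$

evaluated at the hidden rows $Y$ of $B$.

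By Eq. (10) we may replace $X_{\rm hid}$ by $X'+Z$, where $Z$ is standard complex Gaussian and $X'$ is independent of it with variances $G_{ij}-1$. The matrix $ZV$ is again standard Gaussian, so $\mathcal P(Y)=\mathbb E P_0((Y+X')V)$. The map $Y\mapsto YV$ is a contraction, and therefore

$$
\|\partial\mathcal P\|\le\mathcal P,\qquad\|\partial\bar\partial\mathcal P\|\le\mathcal P.\tag{13}
$$

Revealing row $i$ multiplies the conditional second moment by a factor $q$ of conditional mean 1. The determinant is linear in that row, so $q$ is a nonnegative Hermitian form in it. Explicitly,

$$
q=1+2\operatorname{Re}\sum_jX_{ij}\frac{\partial_{ij}\mathcal P}{\mathcal P}+\sum_{j,l}(X_{ij}X_{il}-\delta_{jl}G_{ij})\frac{\partial_{ij}\bar\partial_{il}\mathcal P}{\mathcal P}.\tag{14}
$$

Define

$$
\kappa_i=\mathcal P^{-2}\Big(\sum_j|\partial_{ij}\mathcal P|^2+\sum_{j,l}|\partial_{ij}\bar\partial_{il}\mathcal P|^2\Big).
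$$

Equation (13) gives $\sum_i\kappa_i\le2$, so we can reveal a row with $\kappa_i\le2/n$. This choice depends only on the rows already revealed.

Appendix A shows that, conditionally, $0\le-\mathbb E\log q\le C\kappa_i$. In particular $q>0$ almost surely, so the revealed rows remain linearly independent. The product of all $N$ factors is $W=|\det(B+X)|^2/P(B)$. Hence

$$
-\mathbb E\log W\le C\sum_{n=1}^N\frac1n.
$$

Since $\mathbb E\log_+W\le\mathbb EW=1$, Eq. (2) follows.

For constant gain, Gaussian entries and $B=0$, the variable $W$ is a product of independent variables $\chi_n^2/n$. Then $\mathbb E\log W=-\log N+O(1)$, which shows that the order is optimal.

We record one more consequence of Eq. (13), with no rows revealed. If $E$ has rank one, then $\det(B+zE+X)$ is affine in $z$. In the original units this gives

$$
P(B+E)\le(1+\sqrt N\|E\|/g_-)^2P(B).\tag{15}
$$

The same holds with $B$ and $B+E$ exchanged. A rank one perturbation of polynomial size therefore changes $\log P$ by $O(\log N)$.

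## III. The case where the gain is circulant

Suppose that $G$ is circulant, with entries in $[c/N,C/N]$ and row sums $\Lambda$, and that its singular values sum to $O(\log N)$. Let $Y$ be normal, with an orthonormal eigenbasis whose entries all have modulus $N^{-1/2}$. Put $\Pi(t)=\det(Y^*Y+t)$. We show that, uniformly in $Y$,

$$
\log P(Y)=\max_{t\ge0}\big[\log\Pi(t)-Nt/\Lambda\big]+O(\log N).\tag{16}
$$

For constant gain, the leading term is the familiar potential of a deformed Ginibre matrix [10,16].

By scaling we take $\Lambda=1$. The matrix $t(Y^*Y+t)^{-1}$ has a constant diagonal, which we call $p(t)$. Concavity of $\log\det$ gives, for $t>0$ and $d_i\ge0$,

$$
\det(Y^*Y+\operatorname{diag}d)\le\Pi(t)\exp\Big[p(t)\sum_i(d_i/t-1)\Big].\tag{17}
$$

### A. Upper bound

Write the singular value decomposition as $G=\sum_l\gamma_lu_lv_l^\top$, where $\gamma_0=1$ and $u_0=v_0$ is constant. Since $G$ is doubly stochastic with entries at least $c/N$, all other $\gamma_l$ are at most $1-c$.

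Take independent standard complex Gaussians $\zeta_l$ and set

$$
\eta=\sum_l\sqrt{\gamma_l}\,\zeta_lu_l,\qquad\eta'=\sum_l\sqrt{\gamma_l}\,\zeta_lv_l,\qquad\tau=\|\eta\|^2=\|\eta'\|^2.
$$

By Wick's formula,

$$
\operatorname{per}G_{I,I'}=\mathbb E\prod_{I}\eta_i\prod_{I'}\bar\eta'_j\le\frac12\mathbb E\Big[\prod_I|\eta_i|^2+\prod_{I'}|\eta'_j|^2\Big].
$$

Insert this in Eq. (10), use Eq. (11) for $Y$ and $Y^*$, and apply Eq. (17) with $t=\tau/N$. The result is $P(Y)\le\mathbb E\,\Pi(\tau/N)$.

The number $\mathbb E\tau^m/m!$ is the coefficient of $z^m$ in $\prod_l(1-\gamma_lz)^{-1}$. It is thus at most $\prod_{l\ne0}(1-\gamma_l)^{-1}\le N^C$. Writing $\Pi(t)=\sum_mb_mt^m$ with $b_m\ge0$, and using $m!\le3\sqrt N(m/e)^m$, we find

$$
P(Y)\le N^{C}\sum_{m=0}^Nb_m(m/N)^me^{-m}\le N^{C'}\max_{t\ge0}\Pi(t)e^{-Nt}.
$$

### B. Lower bound

Fix $t>0$. Draw a pair of sets $I,I'$ of equal size $k$ with probability $t^k|\det Y_{I^c,I'^c}|^2/\Pi(t)$. Averaging over this pair, Eq. (10) becomes

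$$
P(Y)=\Pi(t)\,\mathbb E\big[t^{-k}\operatorname{per}G_{I,I'}\big]\ge\Pi(t)e^{-Nt}\,\mathbb E\frac{\operatorname{per}(NG_{I,I'})}{k!},
$$

where we used $(Nt)^k/k!\le e^{Nt}$. By Eqs. (11) and (17), every real vector $f$ satisfies

$$
\mathbb E\exp\sum_{i\in I}f_i\le\exp\Big[p(t)\sum_{i=1}^N(e^{f_i}-1)\Big],\tag{18}
$$

and likewise for $I'$. Appendix B deduces that $\operatorname{per}(NG_{I,I'})\ge N^{-C}k!$ with probability at least $1/2$, uniformly in $t$. This completes the proof of Eq. (16).

## IV. Spectrum of the cascade model

### A. Reduction to a ring

Let $D_\beta=\operatorname{diag}(e^{\beta j/N})$ with $\beta=\log(g_a/g_b)$. The off-diagonal variances of $D_\beta^{-1}XD_\beta$ are

$$
N^{-1}g_a^2\exp\{-2\beta[(i-j)\bmod N]/N\},
$$

and the diagonal variances are equal and positive. This is a circulant matrix with row sums $\Lambda_N=r^2+O(1/N)$. Summation by parts bounds its $l$th eigenvalue by $C/|l|$ for $0<|l|\le N/2$, so it meets the conditions of Section III.

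The mean has a similar form. Let $S$ have entries $S_{j+1,j}=1$ and $S_{1N}=-e^{-\alpha}$, and zeros elsewhere. Since $S^N=-e^{-\alpha}$, summing a geometric series gives $A=h(1+S)(1-S)^{-1}$.

Moreover $D_\alpha^{-1}SD_\alpha$ is $e^{-\alpha/N}$ times a signed cyclic shift. That shift is unitary, its eigenvalues are the roots of $\omega^N=-1$, and its eigenvectors have entries of equal modulus. Hence $D_\alpha^{-1}AD_\alpha$ is normal, with eigenvalues (compare Ref. [3])

$$
\theta_k=h\coth\frac{\alpha+i\pi(2k+1)}{2N},\qquad-N<2k+1\le N.\tag{19}
$$

The two changes of basis agree only when $\alpha=\beta$. However, changing $\mu_a$ at fixed $\mu$ adds the same constant to every entry of $A$, which is a rank one perturbation. By Eq. (15), we may assume $\alpha=\beta$ when computing $\log P(A-\lambda)$ to accuracy $O(\log N)$. We then apply Eq. (16) to $Y=D_\beta^{-1}AD_\beta-\lambda$.

### B. The eigenvalue density

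Let $\lambda=x+iy$ lie in a fixed bounded set. Define the vectors $\mathbf a=(\lambda-h,\sqrt t)$ and $\mathbf b=e^{-\beta/N}(\lambda+h,\sqrt t)$. Then

$$
\Pi(t)=\prod_{\omega^N=-1}\frac{\|\mathbf a-\omega\mathbf b\|^2}{|1-e^{-\beta/N}\omega|^2}.
$$

On the unit circle the numerator equals $|a-\omega b|^2$ for scalars $a,b$ with

$$
|a|^2+|b|^2=\|\mathbf a\|^2+\|\mathbf b\|^2,\qquad|a|^2-|b|^2=\sqrt{(\|\mathbf a\|^2-\|\mathbf b\|^2)^2+4|\det(\mathbf a,\mathbf b)|^2}.
$$

Consequently

$$
\Pi(t)=\frac{|a|^{2N}\,|1+(b/a)^N|^2}{(1+e^{-\beta})^2},\qquad|a|^2=\Big[y^2+\big(\sqrt{x^2+t}+h\big)^2\Big]\big(1+O(1/N)\big).
$$

The factor $|1+(b/a)^N|$ is at most 2. For $1/N\le t\le C$ it is at least $1-|b/a|\ge ch\sqrt t\ge c/N$.

The maximum in Eq. (16) is attained at some $t\le\Lambda_N$, because $\Pi'/\Pi\le N/t$. Replacing $\Lambda_N$ by $r^2$ therefore costs $O(1)$, as does restricting to $t\ge1/N$. Substituting $s=\sqrt{x^2+t}$ and using Result 1, we obtain

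$$
\mathbb E\,\Big|\log|\det(J-\lambda)|^2-NU(\lambda)\Big|\le C\log N,\tag{20}
$$

$$
U(\lambda)=\max_{s\ge|x|}\Big\{\log[y^2+(s+h)^2]-\frac{s^2-x^2}{r^2}\Big\}.
$$

The $s$ derivative has the sign of $r^2(1+h/s)-y^2-(s+h)^2$, which is strictly decreasing. The maximizer is thus $\hat s=\max\{s(y),|x|\}$. Equation (3) gives $s(y)\le r$, so this maximizer also has bounded $t$, as required above.

Outside $\Omega$, the function $U=\log[y^2+(|x|+h)^2]$ is harmonic. Inside $\Omega$,

$$
\partial_xU=\frac{2x}{r^2},\qquad\partial_yU=\frac{2y}{y^2+(s+h)^2}=\frac{2ys}{r^2(s+h)}.\tag{21}
$$

The gradients agree on the boundary by Eq. (3). Differentiating that equation gives $s'=-2ys^2/[r^2h(1+w)]$. Substituting, and eliminating $y^2$ by Eq. (3), we find $\nabla^2U/(4\pi)=\nu$.

In particular $0<\varrho\le1/(\pi r^2)$. The total mass is 1, since $U=\log|\lambda|^2+o(1)$ at infinity. Finally,

$$
\sum_if(\lambda_i)=\frac1{4\pi}\int\nabla^2f\,\log|\det(J-\lambda)|^2\,dx\,dy,
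$$

so Eq. (20) proves Result 2.

### C. Eigenvalues outside the disk

Let $\lambda=Re^{i\phi}$ with $r\le R\le R_0$, and put $t=\hat s^2-x^2$ and $d=R^2-r^2$. The flux of $\nabla U$ through this circle gives

$$
\nu(|\lambda|>R)=\int_0^{2\pi}\Big[\frac t{r^2}+\frac{h(\hat s+h)}{y^2+(\hat s+h)^2}\Big]\frac{d\phi}{2\pi}.\tag{22}
$$

By Eq. (3),

$$
t=\big(\ell^3/\hat s-2h\hat s-h^2-d\big)_+.\tag{23}
$$

Since $\hat s\ge\sqrt t$, it follows that $t\le\ell^2$ and $|x|\le\hat s\le|x|+\ell$. The second term of Eq. (22) is therefore $h[|x|/R^2+O(\ell)]$. It contributes $n_A(R)(1+o(1))$ to $N\nu(|\lambda|>R)$, which is the count predicted by the mean alone.

Now consider the first term. The arcs $|x|\le\ell$ contribute $O(\ell^3)=O(h)$. On the remaining arcs we drop $2h\hat s+h^2$, replace $\hat s$ by $|x|$, and replace $d\phi$ by $dx/R$. Each step changes the integral by $O(h)$. Hence

$$
\int_0^{2\pi}t\,d\phi=\frac4R\int_\ell^R\Big(\frac{\ell^3}x-d\Big)_+dx+O(h)=\frac{4\ell^3}R\log_+\frac{\ell^2}{d+\ell^3}+O(h).
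$$

Together the two terms give

$$
N\nu(|\lambda|>R)=n_A(R)\Big[\log_+\frac{N^{-1/3}}{R-r+N^{-1/2}}+O(1)\Big].\tag{24}
$$

To pass to $n(R)$, bound the indicator of $|\lambda|\le R$ above and below by radial functions that change from 1 to 0 over a distance $\delta$. The error in Eq. (5) is $O(\delta^{-1}\log N)$. Because $\varrho$ is bounded, the smoothing error is $O(N\delta)$. Choosing $\delta=\sqrt{(\log N)/N}$ proves Eq. (6), and setting $R=r$ gives Eq. (7).

Suppose next that $d/\ell^2\to\infty$. By Eq. (23), $t>0$ requires $\hat s<\ell^3/d$. Thus $\int t\,d\phi\le C(\ell^3/d)^3=o(h)$, and only the second term of Eq. (22) survives. The same holds at the radii $R\pm\delta$ with $\delta=N^{-1/3}$, for which $\delta^{-1}\log N=o(\sqrt N)$. This proves the last part of Result 3.

For $A=0$, Eq. (16) applies with $Y=-\lambda$ and yields the potential of the uniform law on the disk. The same smoothing then gives the bound $\mathbb En(r)=O(\sqrt{N\log N})$ quoted in the Introduction.

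### D. The junction and the horns

Set $x=\ell u$ and $y=r+\ell^2v/(2r)$. For bounded $v$, Eq. (3) becomes

$$
v+\big(s/\ell+\ell^2/r^2\big)^2=\ell/s+O(\ell^2).
$$

Thus $s/\ell\to\sigma(v)$, $w\to2\sigma^3$ and $h/(s+h)\to0$, locally uniformly in $v$. Since $dx\,dy=(rh/2)\,du\,dv$, Eq. (4) gives the right side of Eq. (8). For the rescaled test function, the error in Eq. (5) is $O(\ell^{-1}\log N)=o(\sqrt N)$. This proves Result 4.

Farther out, at heights $y-r\asymp\epsilon=N^{-a}$ with $0<a<1/3$, Eq. (3) gives the hyperbolic boundary $s(y)\sim rh/[2(y-r)]$. A stretch of horn of length $\epsilon$ has $N\nu$ mass at least $c\epsilon\sqrt N$. A test function scaled to its length and width has error $O[(\epsilon^2/h+h/\epsilon^2)\log N]=o(\epsilon\sqrt N)$. Equation (5) therefore resolves the horn throughout this range. It does not resolve the width at a fixed height $y>r$.

## V. Stability of the food web

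Equation (5) cannot exclude a single stray eigenvalue. For that we use the characteristic polynomial method of Bordenave, Chafaï and García-Zelada [17].

We return to general $\alpha$ and conjugate $J$ by $D_\alpha$, so that $A$ is normal. The variance matrix $G$ is then conjugate to the circulant of Section IV A, through a bounded diagonal matrix with bounded inverse. Hence, for all $k\ge1$,

$$
(G^k)_{ij}\le C\Lambda_N^k/N.\tag{25}
$$

We use the following consequence of Theorem 1.4 of Hachem and Louvaris [18]. Suppose that $G_{ij}\le C/N$, and that for large $N$ the function $\det(1-\gamma G/r^2)$ is bounded away from zero on each compact subset of $0\le\gamma<1$. Then, for each $R>r$, the minimum of $|\det(1-X/\lambda)|$ over $|\lambda|\ge R$ is bounded away from zero in probability. Both hypotheses follow from Eq. (25), the second by expanding $\log\det$ in traces.

Define

$$
F(\lambda)=\frac{\det(\lambda-J)}{\det(\lambda-A)}-\det(1-X/\lambda),\qquad T=(\lambda-A)^{-1}-\lambda^{-1}.
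$$

Fix $r<R'<R$. Appendix C shows that, if $|\lambda|\ge R'$ and $\|T\|^2/N$ is small enough, then

$$
\mathbb E|F(\lambda)|^2\le\frac CN\|T\|^2=\frac CN\sum_k\frac{|\theta_k|^2}{|\lambda|^2|\lambda-\theta_k|^2}.\tag{26}
$$

Put $\epsilon=N^{-1/5}$. Let $\mathcal D$ consist of the points with $|\lambda|\ge R'$ at distance at least $\epsilon/2$ from every $\theta_k$. The $k$th summand is at most $2|\lambda|^{-2}+2|\lambda-\theta_k|^{-2}$, and at most $4|\theta_k|^2|\lambda|^{-4}$ when $|\lambda|\ge2|\theta_k|$. With $m_k=\min(|\theta_k|^2,1)$, its supremum on $\mathcal D$ is thus $O(m_k\epsilon^{-2})$ and its integral is $O(m_k\log N)$.

Equation (19) gives $|\theta_k|\le C\sqrt N/|2k+1|$, so $\sum_km_k=O(\sqrt N)$. Therefore Eq. (26) applies throughout $\mathcal D$, and

$$
\mathbb E\int_{\mathcal D}|F|^2\,dx\,dy\le CN^{-1/2}\log N.
$$

Now take the supremum over points with $|\lambda|\ge R$ at distance at least $\epsilon$ from every $\theta_k$. The mean value inequality on disks of radius $\epsilon/2$ gives $\mathbb E\sup|F|^2\le CN^{-1/10}\log N$. With probability tending to 1, we have $|F|<|\det(1-X/\lambda)|$ at all these points, and none is an eigenvalue of $J$. This is the first assertion of Result 5.

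If $\mu_a\le\mu_b$, every $\theta_k$ has nonpositive real part. Hence $\max_i\operatorname{Re}\lambda_i\le R$ with probability tending to 1, for each $R>r$. The matching lower bound follows from Result 2, because $\nu$ tends to the uniform law on the disk.

If $\mu_a>\mu_b$, the largest real part in Eq. (19) belongs to $\theta_0=\mu\sqrt N/(\alpha+i\pi)+o(1)$ and its conjugate. All other eigenvalues of $A$ are at distance at least $c\sqrt N$ from $\theta_0$. On the circle $|\lambda-\theta_0|=\epsilon$, apply Rouché's theorem to $\det(\lambda-J)$ and $\det(\lambda-A)\det(1-X/\lambda)$. It places an eigenvalue of $J$ inside the circle, which proves Eq. (9).

## VI. Discussion and conclusions

Under the stated assumptions, the deterministic and random parts of the cascade model can be treated separately when deciding stability. With a fixed self-regulation $d\ne r$, the matrix $J-d$ is stable with probability tending to 1 exactly when $\mu_a\le\mu_b$ and $d>r$. The radius derived in Ref. [4] for zero mean is thus the true threshold whenever the average gain of predators does not exceed the average loss of prey.

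The two parts cannot be treated separately near $\pm ir$. The outliers pull the edge of $\Omega$ outward by an amount of order $N^{-1/2}/|\operatorname{Re}\lambda|$. Every scale of $|\operatorname{Re}\lambda|$ between $N^{-1/6}$ and 1 then contributes equally to the count, which explains both the logarithm and the factor $1/6$ in Eq. (7).

Two features of empirical food webs are not covered. Missing links give the entries an atom, which is excluded by the density assumption used in Appendix A. Correlations between $J_{ij}$ and $J_{ji}$ invalidate Eq. (10). It remains open how either feature affects Eqs. (7) and (8).

## Appendix A: The logarithm of a quadratic form

We show that the factor $q$ in Eq. (14) satisfies $0\le-\mathbb E\log q\le C\kappa$, where $\kappa=\kappa_i$. The first inequality is Jensen's.

Write $q-1=q_1+q_2$, where $q_1$ contains the linear and off-diagonal terms, and $q_2=\sum_jc_j(\xi_{ij}^2-1)$. Here $c_j\ge0$ and $\sum_jc_j^2\le C\kappa$. Both parts have variance $O(\kappa)$.

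Burkholder's inequality gives $\|\sum_jd_j\|_{L^4}^2\le C\sum_j\|d_j\|_{L^4}^2$ for martingale differences $d_j$. Applying it twice yields $\mathbb Eq_1^4\le C\kappa^2$. Next, $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\mathbb Ee^{-zq_2}\le e^{C\kappa z^2}$ for $z\ge0$. Therefore

$$
\mathbb P(q<1/2)\le C\kappa^2+e^{-c/\kappa}\le C\kappa^2.\tag{A1}
$$

We also claim that $\mathbb E[\log_+(1/q)]^2\le C$. Diagonalizing the Hermitian form expresses $q$ as a convex combination of terms $|L|^2$, where $L$ is affine in the $\xi_{ij}$ and $\mathbb E|L|^2=1$. The function $[\log_+(1/q)]^2$ is convex, so it suffices to treat one such term.

The real or the imaginary part of $L$ has the form $m+bZ$, where $m^2+b^2\ge1/2$, $b\ge0$, and $Z=\sum_ja_j\xi_{ij}$ with $\sum_ja_j^2=1$. If the density of $\xi$ is bounded by $M$, that of $Z$ is bounded by $\sqrt2M$ (Theorem 1.2 of Ref. [19]). For small $\epsilon$, use this bound when $b\ge\epsilon^{1/3}$, and Chebyshev's inequality otherwise. In both cases $\mathbb P(|L|\le\epsilon)\le C\epsilon^{2/3}$, which proves the claim.

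Finally,

$$
-\log q\le(1-q)+(1-q)^2+\mathbf 1_{q<1/2}\log_+(1/q).
$$

The first term has mean zero and the second has mean $O(\kappa)$. The third has mean $O(\kappa)$ by Eq. (A1), the claim and the Cauchy–Schwarz inequality.

## Appendix B: The permanent of a random submatrix

For a positive $k\times k$ matrix $M$ and any doubly stochastic matrix $Q$,

$$
\operatorname{per}M\ge\frac{k!}{k^k}\exp\sum_{ij}Q_{ij}\log\frac{M_{ij}}{Q_{ij}}.\tag{B1}
$$

This follows from the scaling argument of Ref. [20]. By Sinkhorn's theorem, $M_{ij}=a_iM'_{ij}b_j$ with $M'$ doubly stochastic. The Egorychev–Falikman theorem [21] gives $\operatorname{per}M'\ge k!/k^k$. Since relative entropy is nonnegative, the exponential in Eq. (B1) is at most $\prod_ia_ib_i$.

Let $K=NG$, whose entries lie in $[c,C]$ and whose rows and columns have average 1. Put $p=p(t)$ and $\bar k=Np$. Expanding Eq. (18) at $f=0$ shows that $\sum_{i\in I}f_i$ has mean $p\sum_if_i$ and variance at most $p\sum_if_i^2$.

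Fix a large constant $C_0$. If $\bar k\le C_0\log N$, then $k\le2\bar k$ with probability at least $1/2$. In that event $\operatorname{per}K_{I,I'}\ge c^kk!\ge N^{-C}k!$, as required.

Otherwise $\bar k/2\le k\le2\bar k$ with probability $1-o(1)$. Define

$$
\epsilon_i=\frac1k\sum_{j\in I'}(K_{ij}-1),\qquad\epsilon'_j=\frac1k\sum_{i\in I}(K_{ij}-1),\qquad\bar\epsilon=\frac1k\sum_{i\in I}\epsilon_i.
$$

Apply Eq. (18) to the rows and columns of $(K_{ij}-1)$, multiplied by $\pm c\sqrt{(\log N)/\bar k}$. A union bound shows that, with probability $1-o(1)$, all these numbers have modulus at most $\epsilon_*=C\sqrt{(\log N)/\bar k}$. This constant $C$ does not depend on $C_0$.

For large $C_0$, the matrix $Q_{ij}=(K_{ij}-\epsilon_i-\epsilon'_j+\bar\epsilon)/k$ on $I\times I'$ is then positive and doubly stochastic. Take $M=K_{I,I'}/k$ in Eq. (B1), and use $Q\log(M/Q)\ge(M-Q)-(M-Q)^2/M$ entrywise. This gives

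$$
\log\frac{\operatorname{per}K_{I,I'}}{k!}\ge k\bar\epsilon-Ck\epsilon_*^2\ge k\bar\epsilon-C\log N.
$$

It remains to bound $k\bar\epsilon$. We have

$$
k^2\bar\epsilon=N\sum_{l\ne0}\gamma_l\,(u_l\cdot\mathbf 1_I)(v_l\cdot\mathbf 1_{I'}).
$$

Each scalar product has mean zero and variance at most $p$. Hence $\mathbb E|k^2\bar\epsilon|\le\bar k\sum_l\gamma_l\le C\bar k\log N$. By Markov's inequality, $|k\bar\epsilon|\le C\log N$ with probability at least $3/4-o(1)$. All the required events thus hold together with probability at least $1/2$ for large $N$.

## Appendix C: The second moment outside the disk

We prove Eq. (26). With $z=1/\lambda$, we have $F=\det[1-(z+T)X]-\det(1-zX)$. For any matrix $M$,

$$
\det(1-MX)=\sum_{|I|=|I'|}(-1)^{|I|}\det M_{I',I}\det X_{I,I'}.
$$

The minors of $X$ are orthogonal, with second moments $\operatorname{per}G_{I,I'}$. Also

$$
\det(z+T)_{I',I}=\sum_{L\subseteq I\cap I'}\pm z^{|L|}\det T_{I'\setminus L,\,I\setminus L},
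$$

and subtracting $\det(1-zX)$ removes exactly the terms with $L=I=I'$.

Choose $\delta>0$ so that $\tau=(1+\delta)/R'^2$ satisfies $\tau r^2<1$. Apply the Cauchy–Schwarz inequality to the sum over $L$ with weights $\delta^{|I\setminus L|}$, whose total is at most $(1+\delta)^{|I|}$. We obtain

$$
\mathbb E|F|^2\le\sum_{m\ge1}(1+1/\delta)^m\sum_{|I_1|=|I_2|=m}|\det T_{I_2,I_1}|^2\sum_L\tau^{|L|}\operatorname{per}G_{I_1\cup L,\,I_2\cup L},
$$

where $L$ is disjoint from $I_1\cup I_2$.

A bijection from $I_1\cup L$ to $I_2\cup L$ splits into $m$ paths from $I_1$ to $I_2$ with interior points in $L$, together with cycles in $L$. Dropping the requirement that these be disjoint bounds the last sum by

$$
m!\,\Big[\max_{i,j}\sum_{k\ge1}\tau^{k-1}(G^k)_{ij}\Big]^m\exp\sum_{k\ge1}\frac{\tau^k\operatorname{Tr}G^k}k.
$$

By Eq. (25), this is at most $C\,m!\,(C/N)^m$.

The sum of $|\det T_{I_2,I_1}|^2$ is the $m$th elementary symmetric function of the eigenvalues of $T^*T$, so it is at most $\|T\|^{2m}/m!$. Therefore $\mathbb E|F|^2\le C\sum_{m\ge1}(C\|T\|^2/N)^m$, which gives Eq. (26).
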